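# A short proof of the exact column bound for equidistant multi-row layouts

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the equidistant multi-row facility layout problem, $d$ departments of unit length are placed in $m$ rows so as to minimize a non-negatively weighted sum of horizontal distances. Anjos, Fischer and Hungerländer showed that some optimal layout lies on the integer grid, and they bounded its number of columns in four separate cases. We give a short, self-contained proof of both results. One averaging step yields the grid property, and one pairing of columns yields all four bounds. The pairing gives the best possible bound for all $d$ and $m$, as we show by a single family of instances. For $d>m$, the number of columns needed in the worst case is $\lceil 2d/(m+1)\rceil-1$ if $m$ is even and $d>2m+2$, and $\lfloor 2d/(m+1)\rfloor$ otherwise.

## 1 Introduction

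Row layout problems ask for a placement of departments along parallel rows that keeps strongly interacting departments close together; see [4] for a survey. With more than one row it can pay to leave gaps between departments. A discrete model therefore needs to know where departments may be placed and how much room to provide. This paper deals with these two questions when all departments have the same length.

**Equidistant Multi-Row Layout.** An instance of the Multi-Row Equidistant Facility Layout Problem (MREFLP) has $d\ge1$ departments, $m\ge1$ rows and weights $w_{ij}=w_{ji}\ge0$. Write $[n]=\{1,\dots,n\}$. A *layout* gives each department a row $r(i)\in[m]$ and a position $p(i)\in\mathbb R$, such that distinct departments in the same row satisfy $|p(i)-p(j)|\ge1$. The aim is to minimize the cost

$$\sum_{i<j}w_{ij}\,|p(i)-p(j)|. \tag{1}$$

A *grid layout* is one with integer positions, and the departments at position $j$ form *column* $j$. Since rows do not enter (1), a grid layout amounts to an assignment of departments to columns with at most $m$ in each. It *fits in $k$ columns* if its positions lie in $[k]$ after a translation.

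Let $c(d,m)$ be the least $k$ such that every instance with $d$ departments and $m$ rows has an optimal layout that is a grid layout and fits in $k$ columns. A model that serves for all weights then needs $m\,c(d,m)-d$ empty cells, or *spaces*.

**Earlier Work.** Amaral [1] modeled the double-row case using $d$ columns. Anjos, Fischer and Hungerländer [2, Theorem 1] proved the grid property, which they note is a special case of a result in [6]. Their argument repeatedly shifts the departments that are not yet on the grid.

The main theorem of that paper [2, Theorem 2] gives four bounds on $c(d,m)$, restated in Corollary 4 below. Its proof first normalizes an optimal layout in three ways. It then argues separately for few departments, for $m=2$, for odd $m$ and for even $m$. The double-row count splits again according to the parity of the number of columns, and the last two counts are carried out for $d>2m$. Examples show tightness for some parameters, and the authors remark that the bound for even $m$ might be improved. A later version of the work is [3]. Our comparisons refer to [2], as we have not examined the proofs in [3].

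**Our Approach.** We replace the four counts by one observation: each column that is at most half full can be given a neighbor of its own, and the two together hold at least $m+1$ departments. The same pairing supplies the strict inequality needed for even $m$, and the resulting bound is exact.

Three ingredients come from earlier work. The moves that merge columns in Lemma 3 are those of [2, Lemma 3]. The worst-case examples of [2] already use groups of departments held together by large weights. Rounding all variables with a common threshold, as we do for Theorem 1, is a standard technique; see Bertsimas, Teo and Vohra [5]. Everything we use is proved below.

**A Toy Example.** Let $m=2$, $d=6$, $w_{23}=w_{45}=4$ and $w_{12}=w_{24}=w_{46}=1$, with all other weights zero. The four columns $\{1\},\{2,3\},\{4,5\},\{6\}$ cost $3$. A grid layout in three columns either separates $\{2,3\}$ or $\{4,5\}$, or consists of the columns $\{2,3\},\{4,5\},\{1,6\}$ in some order. Either way it costs at least $4$. So spaces can be necessary even when the departments could fill the rows exactly.

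**Outline.** Subsection 2.1 establishes the grid property. Subsection 2.2 proves the column bound and derives the four bounds of [2]. Subsection 2.3, which is not needed for those bounds, shows that ours is attained. Section 3 concludes.

## 2 Optimal layouts and their columns

### 2.1 Rounding to the grid

**Theorem 1** *Every instance of the (MREFLP) has an optimal layout that is a grid layout.*

**Proof.** Take any layout. For $\theta\in[0,1)$, keep the rows and put $p_\theta(i)=\lfloor p(i)+\theta\rfloor$. This is again a layout, because $p(i)\ge p(j)+1$ implies $p_\theta(i)\ge p_\theta(j)+1$. Rounding is monotone and $\int_0^1\lfloor x+\theta\rfloor\,d\theta=x$, so

$$\int_0^1|p_\theta(i)-p_\theta(j)|\,d\theta=|p(i)-p(j)|.$$

The average cost of $p_\theta$ thus equals the cost of $p$, and some $p_\theta$ costs no more than $p$. Closing up empty columns increases no distance. Hence a cheapest one among the finitely many grid layouts with positions in $[d]$ is optimal. □

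### 2.2 The number of columns

**Theorem 2** *If $d\le m$, then $c(d,m)=1$. If $d>m$, then $c(d,m)$ is the largest integer $k$ such that*

$$k(m+1)\le 2d,\quad\text{with strict inequality if $m$ is even and $k\ge5$.} \tag{2}$$

*Equivalently, for $d>m$,*

$$c(d,m)=\begin{cases}\left\lceil \dfrac{2d}{m+1}\right\rceil-1, & \text{if $m$ is even and } d>2m+2,\\[3mm] \left\lfloor \dfrac{2d}{m+1}\right\rfloor, & \text{otherwise.}\end{cases} \tag{3}$$

For $d\le m$, a single column has cost zero, so assume $d>m$. By Theorem 1 we can fix an optimal grid layout with positions in $[k]$, where $k\ge2$ is as small as possible. Call two of these columns *close* if they are adjacent, or if $k\ge3$ and they are columns $1$ and $3$ or columns $k-2$ and $k$.

**Lemma 3** *Any two close columns together contain at least $m+1$ departments.*

**Proof.** Suppose that they contain at most $m$. If they are columns $j$ and $j+1$, shift everything to the right of column $j$ one step to the left. If they are columns $1$ and $3$, move the departments of column $1$ into column $3$. These departments stay at distance one from column $2$ and come nearer to columns $3,\dots,k$. Columns $k-2$ and $k$ are symmetric. In each case no distance grows and no column exceeds $m$ departments. We obtain an optimal layout that fits in $k-1$ columns, contrary to the choice of $k$. □

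**Proof of Theorem 2 (upper bound).** We show that $k$ satisfies (2). Call a column *light* if it contains at most $m/2$ departments. Otherwise call it *heavy*; it then contains at least $(m+1)/2$. By Lemma 3, two close columns are never both light.

Pair each light column with its left neighbor, except that column $1$, if light, is paired with column $2$. The chosen partners are heavy. They are also distinct, since only columns $1$ and $3$ could choose the same partner, and these are not both light. So the pairs are disjoint. Each pair contains at least $m+1$ departments by Lemma 3, and each unpaired column is heavy. Therefore

$$d\ge k\cdot\frac{m+1}{2}.$$

If $k\ge5$, some column is unpaired. Indeed, if column $k$ is heavy, it is unpaired. If it is light, then columns $k-1$ and $k-2$ are heavy, and column $k-2\ge3$ is unpaired. For even $m$, this unpaired heavy column contains more than $(m+1)/2$ departments, so the inequality is strict. □

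The matching lower bound is proved in Subsection 2.3. We first recover [2, Theorem 2], for which the upper bound is enough.

**Corollary 4** *The following numbers of columns suffice to preserve an optimal layout:*

1. *$1$ if $d\le m$, and $2$ if $m<d<\frac32m+\frac32$;*
2. *$\lceil 2d/3\rceil-1$ if $m=2$ and $d\ge9$;*
3. *$\lfloor 2d/(m+1)\rfloor$ if $m$ is odd and $d>m$;*
4. *$2l+1$ if $m$ is even and $\frac m2+2+(m+1)(l-1)\le d\le\frac m2+1+(m+1)l$ for an integer $l\ge1$.*

**Proof.** The case $d\le m$ was treated above. For $d>m$, statements 1–3 are cases of (3). In statement 4 we have $2d\le(2l+1)(m+1)+1<(2l+2)(m+1)$, so (2) gives $k\le2l+1$. □

In [2] the condition $d>m$ in statement 3 is left implicit. The remaining range belongs to statement 1, and the formula would give zero for $d<(m+1)/2$.

### 2.3 Worst-case instances

**Proof of Theorem 2 (lower bound).** Let $d>m$ and let $k\ge2$ satisfy (2). We construct an instance in which every optimal grid layout occupies at least $k$ columns.

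*Groups.* Put $a=\lfloor(m+1)/2\rfloor$ and $b=\lceil(m+1)/2\rceil$, so that $1\le a\le b\le m$ and $a+b=m+1$. Let

$$L=\bigl(\{1,4\}\cap[k]\bigr)\cup\{j \text{ even}: 6\le j<k\}.$$

Choose disjoint groups of departments $G_1,\dots,G_k$, with $|G_j|=a$ for $j\in L$ and $|G_j|=b$ otherwise.

There are enough departments for this. The groups require $\frac12\bigl(k(m+1)+e(b-a)\bigr)$ of them, where $e=k-2|L|$. The value of $e$ is $0$ for $k\in\{2,4\}$, $1$ for odd $k$, and $2$ for even $k\ge6$. If $m$ is odd, then $b=a$ and (2) suffices. If $m$ is even, then $b-a=1$. In that case $2d-k(m+1)$ is non-negative, has the parity of $k$, and is positive for $k\ge5$, so it is at least $e$.

*Weights.* Give weight $k$ to any two departments in the same group. Pick one representative from each group, and give weight $1$ to the representatives of $G_j$ and $G_{j+1}$ for each $j<k$. All other weights are zero. Placing $G_j$ in column $j$, and any remaining departments further to the right, costs $k-1$.

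*Optimal layouts.* An optimal grid layout costs at most $k-1$, so it splits no group. Since $a+b>m$, two groups can share a column only if both indices are in $L$. As $L$ has no two consecutive elements, each of the $k-1$ unit weights contributes at least $1$ to the cost, and hence exactly $1$. Thus consecutive groups lie in adjacent columns. After a translation and possibly a reflection, $G_1$ and $G_2$ lie in columns $1$ and $2$.

Suppose that some $G_j$ is not in column $j$, and take the least such $j$. Then $j\ge3$, and $G_j$ shares column $j-2$ with $G_{j-2}$. Hence $j-2$ and $j$ both belong to $L$. By the definition of $L$, this forces $6\le j<k$ and $j+1\notin L$. So $G_{j+1}$ exists and cannot share a column with another group. But it must lie in column $j-3$ or $j-1$, and these contain $G_{j-3}$ and $G_{j-1}$. This contradiction shows that the groups occupy $k$ different columns. □

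It follows that the numbers in statements 1–3 of Corollary 4 are minimal. The number $2l+1$ in statement 4 is minimal exactly when $d=\frac m2+1+(m+1)l$. For this $d$ we have $2d=(2l+1)(m+1)+1$, so $k=2l+1$ satisfies (2). For smaller $d$ we have $2d<(2l+1)(m+1)$, so $2l$ columns suffice. Theorem 2 also reproduces the values listed in [2, Table 1] for $d\le16$ and $m=2,3,4$.

## 3 Conclusions and future work

For unit lengths and non-negative weights, the grid property follows from one averaging step, and all the column bounds of [2] follow from pairing each light column with a heavy neighbor. The bound obtained is exact for all $d$ and $m$, so $m\,c(d,m)-d$ is the least number of spaces that preserves an optimal layout for every choice of weights.

Our worst-case instances use the weights $0$, $1$ and $k$. We have not determined whether fewer columns suffice when all weights are $0$ or $1$. The pairing also relies on equal lengths, and it would be interesting to find an analogue for departments of different lengths.
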